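# AN EXACT PARAMETER CRITERION FOR THE FORWARD-BACKWARD ALGORITHM FOR ACCRETIVE OPERATORS IN UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed forward-backward algorithm for $A+B$, where $B$ is $m$-accretive, $I-\rho A$ is nonexpansive and a zero exists. For step sizes $r_n\in(0,\rho]$ and relaxations $\lambda_n\in[0,1]$, it converges weakly to a zero for all such problems in all uniformly convex Banach spaces if and only if $\sum\lambda_nr_n^2=\sum\lambda_nr_n(\rho-\lambda_nr_n)=\infty$. When $\inf\lambda_n>0$, we also bound the residual of the exact algorithm in an arbitrary Banach space. This bound leads to a strong convergence theorem in uniformly smooth spaces, for a viscosity scheme whose anchoring weights are nonsummable and small relative to the steps. Two applications are given.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

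*Key words and phrases.* Accretive operator, asymptotic regularity, forward-backward splitting, resolvent, uniform convexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. The standard tool for locating a zero of an $m$-accretive operator is the proximal point algorithm [5, 21]. Often the operator has two parts, only one of which has a computable resolvent, and the problem reads

$$\text{find }\bar x\in C\text{ with }0\in(A+B)\bar x.\tag{1.1}$$

The forward-backward method goes back to Lions and Mercier [17] and Passty [19]. With $J_r=(I+rB)^{-1}$, its relaxed and inexact form is

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nJ_{r_n}(x_n-r_nAx_n+e_n),\qquad x_0\in C.\tag{1.2}$$

See [10] for the Hilbert space theory. Bin Dehaish, Qin, Latif and Bakodah [4, Theorem 3.1] proved weak convergence of (1.2), with summable errors, when $E$ is uniformly convex and $q$-uniformly smooth, $A$ is $\alpha$-inverse strongly accretive, and

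$$\liminf\lambda_n>0,\qquad 0<\liminf r_n\le\limsup r_n<\rho:=(q\alpha/K_q)^{1/(q-1)}.\tag{1.3}$$

Closely related results are due to López, Martín-Márquez, Wang and Xu [18]. Outside the range (1.3), the results known to us are partial. For $A=0$ and $\lambda_n=1$, Brézis and Lions [5] showed that $\sum r_n^2=\infty$ suffices in Hilbert spaces. The classical Banach space arguments require $\sum r_n^p=\infty$, where $p\ge2$ is a power type of the modulus of convexity [9, 20]. For constant $r_n$, Reich's theorem on Mann iterations [20] applies if the norm is also Fréchet differentiable; see [13] for duals with the Kadec-Klee property. For $\lambda_n=1$, steps in $\ell^2\setminus\ell^1$ and a $2$-uniformly convex dual, Contreras and Peypouquet [12] showed that the algorithm behaves asymptotically like the semigroup of $A+B$, which need not converge.

Our purpose is to determine all convergent parameter sequences with $0<r_n\le\rho$ and $0\le\lambda_n\le1$. We assume throughout:

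**(H)** $B$ is $m$-accretive with $D(B)\subset C$, the mapping $I-\rho A:C\to E$ is nonexpansive for a given $\rho>0$, and $Z:=(A+B)^{-1}(0)\neq\emptyset$.

This covers the setting of [4]. We show that (1.2) converges weakly to a zero for all such problems in all uniformly convex spaces exactly when

$$\sum_n\lambda_nr_n^2=\infty\qquad\text{and}\qquad\sum_n\lambda_nr_n(\rho-\lambda_nr_n)=\infty.\tag{1.4}$$

Thus the parameters that work in the Euclidean plane work in every uniformly convex space, however poor its modulus of convexity. The sequences may vanish, oscillate or reach their upper bounds, and no smoothness is needed. Two examples show that uniform convexity cannot be dropped. For relaxations bounded away from zero, we further obtain a residual bound in arbitrary Banach spaces and an extension of the strong convergence theorem [4, Theorem 3.3].

The main tool is Lemma 2.7, which compares an orbit with itself. It combines a three-term inequality of Kobayashi type [16], due in the forward-backward setting to Contreras and Peypouquet [12, Lemma 5.1], with the idea of reading recursive distance bounds as a random walk. The latter comes from the work of Baillon and Bruck [2] and Cominetti, Soto and Vaisman [11] on iterations of one fixed mapping.

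Section 2 contains the lemmas, Section 3 the convergence theorems and examples, and Section 4 the applications.

## 2. Preliminaries

We write $\delta_E$ for the modulus of convexity and $\mathfrak J$ for the normalized duality mapping. In a uniformly smooth space, $\mathfrak J$ is single valued and uniformly continuous on bounded sets. An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ whenever $u\in Bx$, $v\in By$ and $t>0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for every $r>0$. Each $J_r$ is then nonexpansive on $E$.

Let $E$ be $q$-uniformly smooth, with duality mapping $\mathfrak J_q$ of gauge $t^{q-1}$. There is a constant $K_q$ with $\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak J_qx\rangle+K_q\|y\|^q$ [22]. If $A$ is $\alpha$-inverse strongly accretive, that is, $\langle Ax-Ay,\mathfrak J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$, this inequality shows that $I-\rho A$ is nonexpansive for the $\rho$ in (1.3).

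We quote four known results.

**Lemma 2.1** ([22]). *Let $E$ be uniformly convex and $d>0$. There is a continuous strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that, for $\|x\|,\|y\|\le d$ and $a\in[0,1]$,*
$$\|ax+(1-a)y\|^2\le a\|x\|^2+(1-a)\|y\|^2-a(1-a)\varphi(\|x-y\|).$$

**Lemma 2.2** ([6, 8]). *Let $K$ be a bounded closed convex subset of a uniformly convex space. There is a continuous increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that every nonexpansive $S:K\to K$ satisfies*
$$\|S(ax+(1-a)y)-aSx-(1-a)Sy\|\le\psi(\|x-y\|-\|Sx-Sy\|)$$
*for $x,y\in K$ and $a\in[0,1]$. Moreover, if $x_n\rightharpoonup x$ in $K$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.3** ([24]). *Let $E$ be uniformly smooth, $T:C\to C$ nonexpansive with fixed point set $F(T)\ne\emptyset$, and $f:C\to C$ a contraction. As $t\downarrow0$, the solution of $z_t=tf(z_t)+(1-t)Tz_t$ converges strongly to the unique $\bar x\in F(T)$ with $\langle f(\bar x)-\bar x,\mathfrak J(p-\bar x)\rangle\le0$ for all $p\in F(T)$.*

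**Lemma 2.4** ([23]). *Suppose $0\le a_{n+1}\le(1-s_n)a_n+s_nb_n+c_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, $\limsup b_n\le0$ and $\sum|c_n|<\infty$. Then $a_n\to0$.*

Replacing $A,B,r_n$ by $\rho A,\rho B,r_n/\rho$ leaves (1.2) unchanged. **We therefore take $\rho=1$ in the remaining lemmas and in all proofs.** Put
$$N=I-A,\qquad T_r=J_r(I-rA),\qquad R(x)=\|x-T_1x\|.$$
For $0<r\le1$, the mapping $I-rA=(1-r)I+rN$ is nonexpansive, so $T_r:C\to C$ is nonexpansive, with $F(T_r)=Z$. Both $A$ and $R$ are $2$-Lipschitz.

An *orbit* is a finite or infinite sequence generated by (1.2) with $e_k=0$, $r_k\in(0,1]$ and $\lambda_k\in[0,1]$. For an orbit we write
$$y_k=T_{r_k}x_k,\qquad S_k=(1-\lambda_k)I+\lambda_kT_{r_k},\qquad t_n=\sum_{k<n}\lambda_kr_k,\qquad W_n=\sum_{k<n}\lambda_kr_k^2(1-\lambda_kr_k).$$
If $p\in Z$, then $\|x_k-p\|$ is nonincreasing and $\|y_k-p\|\le\|x_k-p\|$.

**Lemma 2.5.** *Let $x\in C$, $0<r\le1$ and $y=T_rx$.*

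(a) *If $w\in(A+B)z$, then $\|y-z\|\le\|x-z\|+r\|w\|$. Hence an orbit satisfies $\|x_n-z\|\le\|x_m-z\|+(t_n-t_m)\|w\|$ for $m\le n$.*

(b) *The vector $b=(x-y)/r-Ax$ lies in $By$, and $\|Ay+b\|\le\|x-y\|/r$.*

(c) $\|x-y\|\le3R(x)$.

*Proof.* Part (a) follows from $z=J_r(z-rAz+rw)$, and (b) from $r(Ay+b)=(I-rA)x-(I-rA)y$. For (c), apply (a) with $z=T_1x$. By (b), we may take $\|w\|\le R(x)$. □

The next lemma is [12, Lemma 5.1], with a proof valid for any norm.

**Lemma 2.6.** *Let $y=T_rx$, $y'=T_{r'}x'$ and $\Delta=r+r'-rr'$, where $r,r'\in(0,1]$. Then*
$$\|y-y'\|\le\frac{r'(1-r)}{\Delta}\|x-y'\|+\frac{r(1-r')}{\Delta}\|y-x'\|+\frac{rr'}{\Delta}\|x-x'\|.$$

*Proof.* Take $b\in By$ and $b'\in By'$ as in Lemma 2.5(b). Expanding gives
$$\Delta(y-y')+rr'(b-b')=r'(1-r)(x-y')+r(1-r')(y-x')+rr'(Nx-Nx').$$
By accretivity, the left side has norm at least $\Delta\|y-y'\|$. □

**Lemma 2.7.** *Let $x_0,\dots,x_n$ be an orbit in any Banach space, $p\in Z$ and $d\ge2\|x_0-p\|$. Let $\theta\ge0$ satisfy $(1-\lambda_k)\|x_k-y_k\|\le\theta$ for all $k<n$. Then, for every $s\in(0,1]$:*

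(a) $\|x_n-T_sx_n\|\le\theta+2\|x_0-z\|+2\|w\|$ *whenever $w\in(A+B)z$;*

(b) $\|x_n-T_sx_n\|\le\theta+4d/\sqrt{W_n}$ *if $W_n>0$.*

*Proof.* Set $r_n=s$ and $y_n=T_sx_n$. Regard
$$x_0\prec y_0\prec x_1\prec\dots\prec x_n\prec y_n$$
as distinct ordered labels, even if some of the points coincide. Define
$$\tau(x_k)=t_k,\quad\tau(y_k)=t_k+r_k,\qquad\sigma(x_k)=W_k,\quad\sigma(y_k)=W_k+r_k^2(1-r_k).$$
Then $0\le\sigma\le\tau$ and $\sigma\le W_n+\frac14$. A *state* is a pair $(u,v)$ with $u\succeq v$. Its *gap* $G=1+\tau(u)-\tau(v)$ is nonnegative.

A state is *terminal of the first kind* if $u=v$ or $(u,v)=(x_{k+1},y_k)$. In that case $\|u-v\|\le\theta$, because $x_{k+1}-y_k=(1-\lambda_k)(x_k-y_k)$. It is *terminal of the second kind* if $v=x_0$. Every other state has one of the following forms, and we assign it weighted successors.

1. The state $(x_{k+1},v)$ with $v\preceq x_k$ has successors $(x_k,v)$ and $(y_k,v)$, with weights $1-\lambda_k$ and $\lambda_k$.
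2. The state $(y_k,x_{m+1})$ with $m<k$ has successors $(y_k,x_m)$ and $(y_k,y_m)$, with weights $1-\lambda_m$ and $\lambda_m$.
3. The state $(y_k,y_m)$ with $m<k$ has successors $(x_k,y_m)$, $(y_k,x_m)$ and $(x_k,x_m)$, with the three weights of Lemma 2.6 for $r=r_k$, $r'=r_m$.

In each case the weights sum to one. Write $\mathbb E$ for the weighted mean over the successors $(u',v')$, and $G'$ for their gaps. Convexity of the norm and Lemma 2.6 give $\|u-v\|\le\mathbb E\|u'-v'\|$. We claim that
$$|G'-G|\le1,\qquad\mathbb EG'=G,\qquad\sigma(u)-\mathbb E\sigma(u')\le\mathbb E(G'-G)^2.\tag{2.1}$$

In case 1, $G'-G$ takes the values $-\lambda_kr_k$ and $(1-\lambda_k)r_k$. Its mean is zero and its second moment is $\lambda_k(1-\lambda_k)r_k^2$, while $\sigma(u)-\mathbb E\sigma(u')=\lambda_k(1-\lambda_k)r_k^3$. In case 2 the values have the opposite signs, with $m$ in place of $k$, and $u'=u$. In case 3 the values are $-r$, $r'$ and $r'-r$, with mean
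$$\frac{rr'}{\Delta}\big[-(1-r)+(1-r')+(r'-r)\big]=0.$$
Here $\sigma(u)-\mathbb E\sigma(u')=r'r^2(1-r)/\Delta$, which is the contribution of the first successor to the second moment. This proves (2.1).

Passing to a successor lowers the sum of the positions of the two labels. By induction, a function $\Phi$ dominates $\|u-v\|$ on all states if it does so on terminal states and satisfies $\mathbb E\Phi(u',v')\le\Phi(u,v)$ on the others.

For (a), take $\Phi=\theta+2\|x_0-z\|+G\|w\|$. Its mean is preserved by (2.1). If $v=x_0$, Lemma 2.5(a) gives $\|u-v\|\le2\|x_0-z\|+\tau(u)\|w\|\le\Phi$. Now evaluate $\Phi$ at $(y_n,x_n)$, where $G=1+s\le2$.

For (b), all distances are at most $d$, so we may assume $L:=\sqrt{W_n}\ge1$. Consider only states with $G\le L+1$, and declare those with $G\ge L$ terminal as well. By (2.1), the successors of nonterminal states stay in this class. Put
$$\Psi=G(2L+1-G)+L^2-\sigma(u),\qquad\Phi=\theta+d\,\Psi/L^2.$$
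At a nonterminal state, (2.1) yields
$$\mathbb E\Psi(u',v')-\Psi(u,v)=-\mathbb E(G'-G)^2+\sigma(u)-\mathbb E\sigma(u')\le0.$$
The terminal states are checked as follows.

- At states of the first kind, $\Psi\ge0$, since either $G=1$ or $\sigma(u)\le L^2$.
- If $v=x_0$, then $G(2L+1-G)\ge G\ge\sigma(u)$, so $\Psi\ge L^2$.
- If $L\le G\le L+1$, then $\Psi\ge L(L+1)-\frac14\ge L^2$.

Hence $\Phi$ dominates the distance. At $(y_n,x_n)$ we have $1\le G\le2$ and $\sigma(y_n)\ge L^2$, so $\Psi\le4L$. □

The last lemma replaces the usual appeal to smoothness. Its proof applies Reich's limit argument [20] to approximate fixed points, and ends with the doubling argument of Kakutani [15].

**Lemma 2.8.** *Let $E$ be uniformly convex. An infinite orbit with $R(x_n)\to0$ converges weakly to a point of $Z$.*

*Proof.* Fix $z\in Z$ and let $K=\{x\in C:\|x-z\|\le\|x_0-z\|\}$. This set is invariant under every $T_r$ and $S_k$. Let $p,p'$ be weak limits of subsequences of $\{x_n\}$. They belong to $Z$ by Lemma 2.2, and by reflexivity it suffices to prove $p=p'$. Choose free ultrafilters $\mathcal U,\mathcal V$ along which $x_n$ tends weakly to $p,p'$ respectively.

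Call a family $(v_i)$ in $K$ *almost fixed* along an ultrafilter $\mathcal W$ if $\lim_{\mathcal W}R(v_i)=0$. Lemma 2.2 gives
$$R(au+(1-a)v)\le R(u)+R(v)+\psi(R(u)+R(v)).$$
So finite convex combinations of almost fixed families, with constant coefficients, are almost fixed.

Given an almost fixed family and $a\in[0,1]$, put
$$g(x)=\lim_{\mathcal W}\|ax+(1-a)v_i-p\|,\qquad\mu_n=\lim_{\mathcal W}\|x_n-v_i\|.$$
For $m<n$, the nonexpansive mapping $S=S_{n-1}\cdots S_m$ fixes $p$ and sends $x_m$ to $x_n$. By Lemma 2.5(c), $\|Sv_i-v_i\|\le3(n-m)R(v_i)$, which tends to zero along $\mathcal W$. Thus $\mu_n\le\mu_m$, and Lemma 2.2 gives
$$g(x_n)\le g(x_m)+\psi(\mu_m-\mu_n).$$
Since $\{\mu_n\}$ converges, so does $\{g(x_n)\}$. The function $g$ is convex and continuous, hence weakly lower semicontinuous. Therefore
$$\lim_{\mathcal U}g(x_n)=\lim_{\mathcal V}g(x_n)\ge g(p').\tag{2.2}$$

Fix $M\ge2$. For $0\le k\le M$, set
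$$c_k=\lim_{n_k,\mathcal U}\cdots\lim_{n_1,\mathcal U}\Big\|\frac{x_{n_1}+\dots+x_{n_k}+(M-k)p'}{M}-p\Big\|.$$
For $k\ge1$, the inner $k-1$ limits form a limit along one ultrafilter on $\mathbb N^{k-1}$. Along it, the family
$$\frac{x_{n_1}+\dots+x_{n_{k-1}}+(M-k)p'}{M-1}$$
is almost fixed. Now (2.2) with $a=1/M$ gives $c_k\ge c_{k-1}$. Consequently
$$\|p'-p\|=c_0\le c_M=\frac{s_M}{M},\qquad s_M:=\lim_{n_M,\mathcal U}\cdots\lim_{n_1,\mathcal U}\Big\|\sum_{i=1}^M(x_{n_i}-p)\Big\|.$$

Split the sum defining $s_{2M}$ as $\xi+\eta$, where $\xi$ contains the inner $M$ indices. Both $\|\xi\|$ and $\|\eta\|$ have iterated limit $s_M$. For fixed $\eta$, the inner limits send $\xi$ weakly to zero, so the iterated limit of $\|\xi-\eta\|$ is at least $s_M$. Uniform convexity yields $s_{2M}\le2(1-\delta_E(\frac12))s_M$. Hence $s_{2^j}/2^j\to0$, and $p=p'$. □

## 3. Main results

We begin with weak convergence.

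**Theorem 3.1.** *Let $\rho>0$, $\{r_n\}\subset(0,\rho]$ and $\{\lambda_n\}\subset[0,1]$. The following are equivalent.*

(a) $\sum_n\lambda_nr_n^2=\infty$ *and* $\sum_n\lambda_nr_n(\rho-\lambda_nr_n)=\infty$.

(b) *Whenever $E$ is uniformly convex, (H) holds and $\sum_n\lambda_n\|e_n\|<\infty$, every sequence generated by (1.2) converges weakly to a zero of $A+B$.*

(c) *The assertion in (b) holds when $E=C$ is the Euclidean plane, $A$ and $B$ are linear, and $e_n=0$.*

*Proof.* Write $h_n=\lambda_nr_n$. Clearly (b) implies (c).

To see that (c) implies (a), identify the plane with $\mathbb C$. The choices $(A,B)=(0,iI)$ and $(A,B)=((1-i)I,0)$ both satisfy (H), with $Z=\{0\}$. They give, respectively,
$$|x_{n+1}|^2=\Big(1-\frac{\lambda_n(2-\lambda_n)r_n^2}{1+r_n^2}\Big)|x_n|^2,\qquad|x_{n+1}|^2=\big(1-2h_n(1-h_n)\big)|x_n|^2.$$
All factors are at least $\frac12$. Starting from $x_0=1$, convergence to zero therefore forces both series in (a) to diverge.

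Now assume (a). In Steps 1–3 we take $e_n=0$ and prove that $R(x_n)\to0$. Fix $p\in Z$ and $d>2\|x_0-p\|$, and take $\varphi$ from Lemma 2.1.

*Step 1. Three convergent series.* Let $b_k=(x_k-y_k)/r_k-Ax_k\in By_k$, and put
$$u_k=(1-r_k)(x_k-p)+r_k(Nx_k-Np)=y_k-p+r_k(b_k+Ap).$$
Since $-Ap\in Bp$, accretivity gives $\|y_k-p\|\le\|u_k\|$ and $\|y_k-p\|\le\|\frac12(y_k-p)+\frac12u_k\|$. Three applications of Lemma 2.1, as in [4], yield
$$\begin{aligned}
\|u_k\|^2&\le\|x_k-p\|^2-r_k(1-r_k)\varphi(\|Ax_k-Ap\|),\\
\|y_k-p\|^2&\le\|u_k\|^2-\tfrac14\varphi(r_k\|b_k+Ap\|),\\
\|x_{k+1}-p\|^2&\le(1-\lambda_k)\|x_k-p\|^2+\lambda_k\|y_k-p\|^2-\lambda_k(1-\lambda_k)\varphi(\|x_k-y_k\|).
\end{aligned}$$
Combining these and summing, we obtain
$$\sum_k\lambda_k(1-\lambda_k)\varphi(\|x_k-y_k\|)<\infty,\tag{3.1}$$
$$\sum_kh_k(1-r_k)\varphi(\|Ax_k-Ap\|)<\infty,\tag{3.2}$$
$$\sum_k\lambda_k\varphi(r_k\|b_k+Ap\|)<\infty.\tag{3.3}$$

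*Step 2. We have $R(x_n)\to0$ in each of the following cases:*

(i) $W_n\to\infty$;

(ii) *there are $m_j\to\infty$ and $w_j\in(A+B)z_j$ with $\|x_{m_j}-z_j\|+\|w_j\|\to0$.*

Fix $\varepsilon>0$ and let $\Omega=\{k:(1-\lambda_k)\|x_k-y_k\|>\varepsilon\}$. For $k\in\Omega$ we have $1-\lambda_k>\varepsilon/d$ and $\|x_k-y_k\|>\varepsilon$. Hence $\sum_{k\in\Omega}\lambda_k<\infty$ by (3.1).

Take any $m$ so large that $d\sum_{k\in\Omega,\,k\ge m}\lambda_k\le\varepsilon$. We restart at $m$ and omit the steps in $\Omega$:
$$x'_m=x_m,\qquad x'_{k+1}=\begin{cases}x'_k,&k\in\Omega,\\ S_kx'_k,&k\notin\Omega.\end{cases}$$
Since $S_k$ is nonexpansive and $\|x_{k+1}-x_k\|\le\lambda_kd$, we have $\|x'_k-x_k\|\le\varepsilon$ for all $k\ge m$. It follows that $(1-\lambda_k)\|x'_k-T_{r_k}x'_k\|\le3\varepsilon$ for $k\notin\Omega$, $k\ge m$.

After the indices in $\Omega$ are deleted, $\{x'_k\}$ is an orbit to which Lemma 2.7 applies with $\theta=3\varepsilon$. The deletion lowers $W_n-W_m$ by at most $\sum_\Omega\lambda_k$. Also, $R(x_n)\le R(x'_n)+2\varepsilon$.

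In case (i), Lemma 2.7(b) gives $\limsup R(x_n)\le5\varepsilon$. In case (ii), take $m=m_j$ in Lemma 2.7(a) and let $j\to\infty$ to get the same bound. As $\varepsilon$ is arbitrary, the claim follows.

*Step 3. If $\{W_n\}$ is bounded, then (ii) holds.* Let $\mathcal L=\{k:h_k>\frac12\}$. For $k\in\mathcal L$, both $\lambda_k$ and $r_k$ exceed $\frac12$. Boundedness of $\{W_n\}$ gives
$$\sum_{k\in\mathcal L}(1-h_k)<\infty,\qquad\sum_{k\notin\mathcal L}\lambda_kr_k^2<\infty.$$
By the first condition in (a), $\mathcal L$ is infinite. By the second, $\sum_{k\notin\mathcal L}h_k=\infty$. Since $h_k\le2\lambda_kr_k^2$ when $r_k>\frac12$, we also have
$$\sum_{k\notin\mathcal L,\ r_k>1/2}h_k<\infty.\tag{3.4}$$

Along $\mathcal L$ we have $\lambda_k\to1$, so $x_{k+1}-y_k\to0$. By (3.3), also $b_k+Ap\to0$ along $\mathcal L$. Put $w_k=Ay_k+b_k\in(A+B)y_k$. For $k\in\mathcal L$, Lemma 2.5(b) gives $\|w_k\|\le2d$, and $w_k-(Ay_k-Ap)\to0$. To obtain (ii), it thus suffices to show that
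$$\liminf_{k\in\mathcal L}\|Ay_k-Ap\|=0.$$

Suppose not. Then there are $\eta>0$ and $k_0\in\mathcal L$ such that
$$\|Ay_k-Ap\|\ge5\eta,\qquad\|x_{k+1}-y_k\|\le\eta\qquad(k\in\mathcal L,\ k\ge k_0).$$
Let $\mathcal M$ be the set of $j>k_0$, $j\notin\mathcal L$, such that $t_j-t_{k+1}\le\eta/(2d)$, where $k$ is the last element of $\mathcal L$ before $j$. For such $j$, Lemma 2.5(a) gives $\|x_j-y_k\|\le2\eta$. Hence $\|Ax_j-Ap\|\ge\eta$. From (3.2) and (3.4) we conclude that $\sum_{j\in\mathcal M}h_j<\infty$.

On the other hand, consider a block of indices strictly between two consecutive elements of $\mathcal L$, beyond $k_0$. If the $h_j$ in this block have sum $H$, then those with $j\in\mathcal M$ have sum at least $\min\{H,\eta/(2d)\}$. The block sums $H$ form a divergent series, hence so do these minima. This is a contradiction.

Thus $R(x_n)\to0$ in all cases. By Lemma 2.8, every orbit whose parameters satisfy (a) converges weakly to a point of $Z$.

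*Step 4. Errors.* Let $\{x_n\}$ satisfy (1.2), and put $\varepsilon_m=\sum_{k\ge m}\lambda_k\|e_k\|$. The orbit started from $x_m$ at index $m$ stays within $\varepsilon_m$ of $\{x_n\}$ and converges weakly to some $p_m\in Z$. Then $\|p_m-p_l\|\le\varepsilon_m+\varepsilon_l$, so $p_m\to\bar x\in Z$. For $x^*\in E^*$ of norm one,
$$\limsup_n|\langle x_n-\bar x,x^*\rangle|\le\varepsilon_m+\|p_m-\bar x\|.$$
Letting $m\to\infty$ proves (b). □

**Corollary 3.2.** *Let $E$ be uniformly convex and assume (H). Let $\lambda_n\in[0,1]$ and $r_n>0$ satisfy $\liminf\lambda_n>0$, $\limsup r_n<\rho$ and $\sum r_n^2=\infty$. If $\sum\|e_n\|<\infty$, then (1.2) converges weakly to a zero of $A+B$.*

*Proof.* Apply Theorem 3.1 after discarding finitely many indices. □

This already contains [4, Theorem 3.1]. It allows, for instance, $r_n=(n+1)^{-1/2}$ in every $L^p$ with $1<p<\infty$.

Without uniform convexity, Lemma 2.7 still gives a rate.

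**Theorem 3.3.** *Let $E$ be any real Banach space and assume (H). Let $r_n\in(0,\rho]$, $\lambda_n\in[\ell,1]$ with $\ell>0$, and $e_n=0$. Then the sequence (1.2) satisfies*
$$\|x_n-J_s(x_n-sAx_n)\|\le\frac{24\operatorname{dist}(x_0,Z)}{\ell^{3/2}\sqrt{W_n}},\qquad W_n=\rho^{-3}\sum_{k<n}\lambda_kr_k^2(\rho-\lambda_kr_k),$$
*for all $s\in(0,\rho]$, whenever $W_n>0$.*

*Proof.* Let $p\in Z$, $d=2\|x_0-p\|$ and $a_k=\sup_{0<s\le1}\|x_k-T_sx_k\|\le d$. Let $M=\max_{k\le n}a_k\sqrt{W_k}$, attained at $k=j$. It suffices to prove $M\le12d\,\ell^{-3/2}$. This is clear if $\ell W_j\le2$.

Otherwise, let $m$ be the least index with $W_m\ge(1-\ell)W_j$. The increments of $W$ are at most one, so $W_j-W_m\ge\ell W_j-1\ge\ell W_j/2$. For $m\le k<j$,
$$(1-\lambda_k)\|x_k-y_k\|\le(1-\ell)a_k\le\sqrt{1-\ell}\;M/\sqrt{W_j}.$$
Lemma 2.7(b), applied to $x_m,\dots,x_j$, gives $M\le\sqrt{1-\ell}\,M+4d\sqrt{2/\ell}$. Since $1-\sqrt{1-\ell}\ge\ell/2$, we get $M\le8\sqrt2\,d\,\ell^{-3/2}$. □

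We turn to strong convergence.

**Theorem 3.4.** *Let $E$ be uniformly smooth, assume (H), and let $f:C\to C$ be a $\kappa$-contraction. Let $r_n\in(0,\rho]$, and let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one. Define*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{r_n}(x_n-r_nAx_n+e_n),\qquad x_0\in C.$$
*Suppose that*

(1) $\liminf\gamma_n>0$;

(2) $\sum\alpha_n=\infty$ *and* $\alpha_n=o\big(r_n^2(\rho-\gamma_nr_n)\big)$;

(3) $\sum\|e_n\|<\infty$.

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in Z$ such that $\langle f(\bar x)-\bar x,\mathfrak J(p-\bar x)\rangle\le0$ for all $p\in Z$.*

*Proof.* We may assume $\gamma_n\ge\ell>0$ for all $n$. For $p\in Z$,
$$\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\ \|f(p)-p\|/(1-\kappa)\}+\|e_n\|.$$
So some constant $M$ bounds both $\|x_n-p\|$ and $\|f(x_n)-x_n\|$. Define $S_n$ and $W_n$ with $\lambda_n=\gamma_n$. Then
$$\|x_{n+1}-S_nx_n\|\le M\alpha_n+\|e_n\|.$$
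By (2), $\alpha_n=o(W_{n+1}-W_n)$ and $W_n\to\infty$.

Fix $\Lambda>0$. For large $n$, let $m=m(n)$ be the largest index with $W_n-W_m\ge\Lambda$. Then $m\to\infty$ and $W_n-W_m\le\Lambda+1$. Consequently
$$\|x_n-S_{n-1}\cdots S_mx_m\|\le\sum_{k=m}^{n-1}(M\alpha_k+\|e_k\|)\to0.$$
Theorem 3.3 gives $\limsup R(x_n)\le24M\ell^{-3/2}\Lambda^{-1/2}$. Hence $R(x_n)\to0$.

The rest follows the standard scheme [4, 24]. Let $z_t\to\bar x$ be the path of Lemma 2.3 for $T=T_1$. Pairing the equation for $z_t$ with $\mathfrak J(z_t-x_n)$ gives
$$t\langle f(z_t)-z_t,\mathfrak J(x_n-z_t)\rangle\le R(x_n)\|x_n-z_t\|.$$
Let $n\to\infty$ and then $t\downarrow0$. Uniform continuity of $\mathfrak J$ on bounded sets yields
$$\limsup_n\langle f(\bar x)-\bar x,\mathfrak J(x_n-\bar x)\rangle\le0.$$
Finally, pair $x_{n+1}-\bar x$ with $\mathfrak J(x_{n+1}-\bar x)$ and use $2ab\le a^2+b^2$ to obtain
$$\begin{aligned}\|x_{n+1}-\bar x\|^2\le{}&(1-(1-\kappa)\alpha_n)\|x_n-\bar x\|^2\\&+2\alpha_n\langle f(\bar x)-\bar x,\mathfrak J(x_{n+1}-\bar x)\rangle+2\|e_n\|\|x_{n+1}-\bar x\|.\end{aligned}$$
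Lemma 2.4 completes the proof. □

**Remark 3.5.** The hypotheses of [4, Theorem 3.3] imply (1)–(3). Theorem 3.4 needs no power type of smoothness, and it dispenses with $|r_{n+1}-r_n|\to0$, $\liminf r_n>0$ and $\liminf\beta_n>0$.

Condition (2) is not claimed to be necessary, but its $o$ cannot be replaced by $O$. In $\mathbb C$, take $\rho=1$, $A=0$, $B=iI$, $f\equiv1$, $\beta_n=e_n=x_0=0$ and $r_n=(n+4)^{-1/2}$. Put $\phi_n=\sum_{k\le n}\arctan r_k$. Let $\alpha_n=r_n^2$ if $\cos\phi_n\ge\frac12$, and $\alpha_n=0$ otherwise. The numbers $\zeta_n=\operatorname{Re}(e^{i\phi_{n-1}}x_n)$ are nonnegative and satisfy
$$\zeta_{n+1}\ge(1-2r_n^2)\zeta_n+\alpha_n/2.$$
Since $\phi_n-2\sqrt n$ converges, $\{\phi_n\}$ is equidistributed modulo $2\pi$. Hence $\liminf_n\sum_{n\le k<2n}\alpha_k>0$. It follows that $\sum\alpha_n=\infty$ and $\liminf\zeta_{2n}>0$, although $Z=\{0\}$.

The next two examples show the role of uniform convexity in Theorem 3.1.

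**Example 3.6.** *Weak convergence can fail in a $2$-uniformly smooth space, even with constant parameters satisfying (1.4).*

Let $E=\ell^2\times\mathbb R$ have unit ball $U+(\{0\}\times[-1,1])$, where $U$ is the Hilbert unit ball. The dual norm $(\|h^*\|^2+\sigma^2)^{1/2}+|\sigma|$ is $2$-uniformly convex, so $E$ is $2$-uniformly smooth. Moreover, $\|(h,s)\|\ge\|h\|$, with equality when $|s|\le\|h\|$.

By [3, 14], there is a maximal monotone $B_0$ on $\ell^2$ for which some sequence $h_{n+1}=(I+B_0)^{-1}h_n$ converges weakly, but not strongly, to a zero. The distance to that zero is nonincreasing, so no subsequence converges in norm. Choose a uniformly separated subsequence $\{h_{n_j}\}$ and let $g(h)=\inf_j\|h-h_{n_{2j}}\|$. Then $g$ is $1$-Lipschitz and $\{g(h_n)\}$ diverges.

Define $B(h,g(h))=B_0h\times\mathbb R$, and let $B$ be empty off the graph of $g$. The two properties of the norm show that $B$ is accretive. It is $m$-accretive and has a zero because $B_0$ does. Take $C=E$, $A=0$, $\rho=2$ and $\lambda_n=r_n=1$. Then $x_n=(h_n,g(h_n))$ is generated by (1.2) with $e_n=0$, and it does not converge weakly.

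**Example 3.7.** *In a general Banach space, (1.4) does not even imply $R(x_n)\to0$, although $\lambda_n=1$.*

Let $E=L^\infty(0,\infty)$, and let $C$ consist of the bounded uniformly continuous functions on $[0,\infty)$. Put $Bu=-u'$ on $W^{1,\infty}$, so that
$$J_ru(t)=\int_0^\infty e^{-\xi}u(t+r\xi)\,d\xi.$$
Let $A=I-N$, where $Nu=u$ on $[0,1)$ and $Nu=-u(0)$ on $[1,\infty)$. Then (H) holds with $\rho=1$.

The value $T_ru(t)$ is the expected signed value of $u$ after the following move. A particle at $t$ advances by $r\xi$, with $\xi$ standard exponential. With probability $r$ it is then inspected. If it is found in $[1,\infty)$, it returns to $0$ and its sign changes.

Let $\xi,\xi_1,\xi_2,\dots$ be independent standard exponentials, and put $X_j=(\xi_1+\dots+\xi_j)/m$. Start at $0$ and make $m$ moves with $r=1/m$, followed by one with $r=1$. The particle ends at $0$ with a single sign change, except with probability at most
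$$\varepsilon_m=\frac1m\sum_{j\le m}\mathbb P(X_j\ge1)+\mathbb P(X_m+\xi<1).$$
Chebyshev's inequality shows that $\varepsilon_m\to0$, and we have
$$|(T_{1/m}^mT_1u)(0)+u(0)|\le2\varepsilon_m\|u\|.$$
Choose $m_k\ge2$ with $\sum\varepsilon_{m_k}\le\frac14$. For $k=0,1,\dots$, take one step of size $1$ followed by $m_k$ steps of size $1/m_k$. These steps satisfy (1.4).

The iterates $u_0=1$, $u_{k+1}=T_{1/m_k}^{m_k}T_1u_k$ have norm at most one and satisfy $|u_k(0)-(-1)^k|\le\frac12$. Lemma 2.5 with $z=T_1u_k$ gives $1\le\|u_{k+1}-u_k\|\le2R(u_k)$.

## 4. Applications

We first consider the variational inequality studied by Aoyama, Iiduka and Takahashi [1]:
$$\text{find }\bar x\in C\text{ with }\langle A\bar x,\mathfrak J(y-\bar x)\rangle\ge0\quad\text{for all }y\in C.\tag{4.1}$$

**Theorem 4.1.** *Let $E$ be uniformly convex and smooth, and let $Q$ be a sunny nonexpansive retraction of $E$ onto $C$. Suppose that $I-\rho A:C\to E$ is nonexpansive and that (4.1) has a solution. If $r_n\in(0,\rho]$ and $\lambda_n\in[0,1]$ satisfy (1.4), then*
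$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nQ(x_n-r_nAx_n),\qquad x_0\in C,$$
*converges weakly to a solution of (4.1).*

*Proof.* For $x\in C$, let $Bx=\{b:\langle b,\mathfrak J(y-x)\rangle\le0\text{ for all }y\in C\}$. This operator is accretive, and the zeros of $A+B$ are the solutions of (4.1). By [7], $\langle u-Qu,\mathfrak J(y-Qu)\rangle\le0$ for $u\in E$ and $y\in C$. Hence $B$ is $m$-accretive and $J_r=Q$ for all $r>0$. Theorem 3.1 applies. □

The second application places no restriction on the norm, so it covers spaces such as $L^1$ and $C(K)$.

**Theorem 4.2.** *Let $E$ be any real Banach space. Assume (H), and suppose that $J_\rho$ maps bounded sets to relatively compact sets. Let $r_n\in(0,\rho]$ and $\lambda_n\in(0,1]$ satisfy $\inf\lambda_n>0$ and $\sum r_n^2(\rho-\lambda_nr_n)=\infty$. Then (1.2), with $e_n=0$, converges strongly to a zero of $A+B$.*

*Proof.* Theorem 3.3 gives $x_n-T_1x_n\to0$, and $\{T_1x_n\}$ is relatively compact. So a subsequence of $\{x_n\}$ converges to some $p\in Z$. Since $\|x_n-p\|$ is nonincreasing, the whole sequence converges to $p$. □
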